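# Adaptive Online Learning with Few Evaluations of the Dynamical Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization with nonexpansive dynamical models that are accessed by evaluating them at points. The Ader method of Zhang, Lu and Zhou attains the optimal $O(\sqrt{T(1+P_T')})$ dynamic regret against every comparator sequence, where $P_T'$ is the deviation of the comparators from the models. It needs only one gradient per round, but it evaluates the model $\Theta(\log T)$ times. We ask whether these evaluations can be saved. For deterministic algorithms they cannot. With $m$ evaluations per round on average, the best possible guarantee is larger by a factor of $\Theta(T^{1/(4m+2)})$ for every fixed $m$, and a constant factor requires $m=\Omega(\log T)$. This holds with unlimited memory and computation, even if past models may be evaluated again. Randomization changes the answer. We give a method, Trio, that evaluates the model three times per round and, against an oblivious adversary, has $O(\sqrt T+\sqrt{TP_T'}\log^4T)$ dynamic regret with high probability.

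## 1 Introduction

In online convex optimization (OCO), a learner picks a point $x_t$ from a convex set $\mathcal X$ in each round $t=1,\dots,T$. It then sees a convex function $f_t$ and pays $f_t(x_t)$. In a changing environment, the learner is judged by its dynamic regret
$$R(u_1,\dots,u_T)=\sum_{t=1}^Tf_t(x_t)-\sum_{t=1}^Tf_t(u_t)$$
against arbitrary comparators $u_1,\dots,u_T\in\mathcal X$ [Zinkevich, 2003].

Knowledge of how the environment moves can be expressed by dynamical models $\Phi_t:\mathcal X\to\mathcal X$ [Hall and Willett, 2013]. The difficulty of a comparator sequence is then measured by
$$P_T'=\sum_{t=1}^{T-1}\|u_{t+1}-\Phi_t(u_t)\|.$$
Zhang et al. [2018] showed that their method, Ader, achieves the optimal bound $O(\sqrt{T(1+P_T')})$ for all comparator sequences at once.

Ader runs $\Theta(\log T)$ experts with different step sizes. Each expert computes a gradient, projects onto $\mathcal X$, and applies $\Phi_t$. Zhang et al. [2018] showed that the experts can share one gradient. In the setting without models, Zhao et al. [2025] showed that they can also share one projection. The third operation seems not to have been examined, although it dominates the cost when $\Phi_t$ is a simulator. This paper asks:

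> How many times per round must the dynamical model be evaluated?

We say that an algorithm has *overhead* $\rho$ if
$$R(u_1,\dots,u_T)\le\rho\sqrt{T(1+P_T')}\tag{1}$$
for all admissible losses, models and comparators. Our results are the following.

- For every fixed $m$, the smallest overhead of a deterministic algorithm with $mT$ evaluations is $\Theta(T^{1/(4m+2)})$. It is attained by Ader with a coarser grid of step sizes.
- Constant overhead requires $\Omega(T\log T)$ evaluations from any deterministic algorithm. Among such algorithms, Ader therefore uses the optimal number of evaluations up to a constant factor.
- Against an oblivious adversary, a randomized algorithm with three evaluations in every round has overhead $O(\log^4T)$ with high probability. With the same budget, the best deterministic overhead is $\Theta(T^{1/14})$.

## 2 Related Work

We review the work closest to our question and the sources of our tools.

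### 2.1 Dynamic Regret

Zinkevich [2003] bounded the dynamic regret of online gradient descent (OGD) in terms of the path-length $P_T$, which equals $P_T'$ when every model is the identity. Hall and Willett [2013] introduced dynamical models and obtained $O(\sqrt T(1+P_T'))$ with one evaluation per round. Zhang et al. [2018] improved this to $O(\sqrt{T(1+P_T')})$ and proved a matching lower bound. Dynamic regret can also be reduced to switching regret [Wang et al., 2026]. We know of no earlier lower bound on the number of model evaluations.

### 2.2 Efficient Ensembles

Besides sharing gradients and projections, one can update slow experts lazily [Jacobsen and Cutkosky, 2022]. This does not save model evaluations, because an expert that skips a gradient step must still be moved by $\Phi_t$.

Lu and Hazan [2022] reduce the number of experts to $O(\epsilon^{-1}\log\log T)$ for adaptive regret, and for dynamic regret with exp-concave losses, at the cost of a factor $T^{O(\epsilon)}$. They also prove a limitation of their look-back technique. Our lower bound applies to every deterministic algorithm. It combines the resisting oracle of Nemirovski and Yudin [1983] with a vector form of the taut-string duality for total variation [Mammen and van de Geer, 1997].

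### 2.3 Randomized Change Detection

Randomly scheduled tests at many time scales are used in non-stationary bandits and reinforcement learning [Auer et al., 2019, Wei and Luo, 2021], and we borrow this idea. In the reduction of Wei and Luo, a long test is paused while a short one runs. In our setting a paused test would still consume evaluations, so we superpose all tests on one trajectory.

Our test statistic is that of Shiryaev [1963] and Roberts [1966]. Our rule for protecting a baseline follows Even-Dar et al. [2008] and Sani et al. [2014].

## 3 Our Methods

After fixing the setting, we give the lower bound, a deterministic method that matches it, and a randomized method that avoids it.

### 3.1 Assumptions

All norms are Euclidean.

**Assumption 1.** Each $f_t$ is convex, and $\|\nabla f_t(x)\|\le1$ for all $x\in\mathcal X$.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $1$.

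**Assumption 3.** For all $t$ and all $x,x'\in\mathcal X$, we have $\|\Phi_t(x)-\Phi_t(x')\|\le\|x-x'\|$.

For a gradient bound $G$ and diameter $D$, replace $P_T'$ by $P_T'/D$ and multiply all regret bounds by $GD$.

The learner knows $T$ and $\mathcal X$. In one *evaluation*, it names an index $s$ and a point $q\in\mathcal X$, and receives $\Phi_s(q)$. Our algorithms evaluate $\Phi_t$ only in round $t$. Our lower bound allows any index at any time.

### 3.2 Motivations

The update of Hall and Willett [2013] is
$$\mathrm{Step}_t(x,\eta)=\Phi_t\big(\Pi_{\mathcal X}[x-\eta\nabla f_t(x)]\big),$$
where $\Pi$ denotes projection. For an interval of rounds $J$, let $P(J)$ be the sum of $\|u_{t+1}-\Phi_t(u_t)\|$ over all $t$ with $t,t+1\in J$. The standard analysis gives the following weighted inequality.

**Lemma 1.** Let $z_{t+1}=\mathrm{Step}_t(z_t,\beta_t)$ with $\beta_t\ge0$. Under Assumptions 1–3, for every interval $J$ and all comparators,
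$$\sum_{t\in J}\beta_t\big(f_t(z_t)-f_t(u_t)\big)\le\frac12+P(J)+\frac12\sum_{t\in J}\beta_t^2.$$

If $P_T'$ is known, a tuned constant step size gives the optimal regret with one evaluation per round. The next theorem shows what happens when (1) must hold for all comparators.

**Theorem 1.** Let $m\ge1$ be an integer, and let $\mathcal X$ be the centered ball of radius $1/2$ in dimension $d>(m+1)T$. Suppose a deterministic algorithm makes at most $mT$ evaluations in total, and satisfies (1) whenever the losses are linear with unit gradients and the models are orthogonal matrices. Then, for every integer $K>m$,
$$\rho\ge10^{-3}\sqrt{1-m/K}\;\,T^{1/(4K-2)}.$$

Taking $K=m+1$ gives $\rho=\Omega(m^{-1/2}T^{1/(4m+2)})$, and taking $K=2m$ gives $\rho=\Omega(T^{1/(8m)})$. Thus constant overhead needs $m=\Omega(\log T)$, and polylogarithmic overhead needs $m=\Omega(\log T/\log\log T)$.

The proof shows that the evaluated points must contain, in their span, a trajectory resembling gradient descent at every scale. It then shows that trajectories at well-separated scales are linearly independent in most rounds.

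### 3.3 The Basic Approach

The exponent in Theorem 1 is attained by thinning the grid of Ader.

**Theorem 2.** Let $r=\max\{\sqrt2,T^{1/(4m+2)}\}$. Run Ader with dynamical models [Zhang et al., 2018, Algorithms 1 and 5], using meta step size $\sqrt{8/T}$ and expert step sizes $r^{2i-1}/\sqrt T$ for $i=1,\dots,m$. Under Assumptions 1–3, it makes $m$ evaluations per round and has overhead at most $4T^{1/(4m+2)}$.

### 3.4 An Improved Approach

Our randomized method, Trio, keeps three experts.

- The *base* $y_t$ uses a step size that starts at $1/\sqrt T$ and is occasionally doubled.
- The *probe* $z_t$ tries larger step sizes on rare random blocks of rounds. It raises an alarm when it outperforms the base.
- The *replica* $\tilde z_t$ repeats one of the probe's experiments on every block, so that the learner can profit from it.

A larger step size costs more against slowly moving comparators. For this reason, the step size of the base is doubled only after the replica has earned enough to pay for it.

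We assume $T=4^N$ with $N\ge1$. Other horizons are padded with zero losses and identity models. Let $\eta_l=2^l/\sqrt T$ for $l=0,\dots,N$.

**Expert-algorithms.** A *test* is a pair $\phi=(l,n)$ with $0\le l<N$ and $n\in\{1,2,4,\dots,\eta_l^{-2}\}$. There are $F=N(N+2)$ tests. For $\phi=(l,n)$, we write
$$\eta_\phi=\eta_l,\qquad p_\phi=p_l=\frac1{64F\eta_l^2T}\le\frac1{64F}.\tag{2}$$

The test divides $[T]$ into consecutive *blocks* of length $n$. Blocks of different tests are regarded as distinct. Each block $w$ of $\phi$ has an independent coin $\xi_w\sim\mathrm{Bernoulli}(p_\phi)$, and $\xi_t^\phi$ denotes the coin of the block containing $t$.

When the base uses $\eta_j$, we say that the *level* is $j$, and the tests with $l\ge j$ are *active*. Given a selected active test $\phi^*$, the probe and the replica use the step sizes
$$\beta_t=\sum_{\phi\text{ active}}\eta_\phi\xi_t^\phi,\qquad\tilde\beta_t=\beta_t+\eta_{\phi^*}\big(1-\xi_t^{\phi^*}\big).$$
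By (2), the expectation of $\sum_t\beta_t^2$ is below $1$. This is what allows the tests to share one trajectory.

**Meta-algorithm.** Each test has a score $C^\phi$, and the replica has a score $\tilde C$. Scores are updated by
$$U_\phi(C,a)=\begin{cases}C(1+\eta_\phi a)+1/T,&C<1,\\ C,&C\ge1.\end{cases}$$
We always have $|a|\le1$ and $\eta_\phi\le1/2$, so scores stay in $[0,2]$. A test raises an *alarm* when its score reaches $1$.

Time is divided into *trials*. To start a trial, we draw fresh coins, set every $C^\phi$ and a counter $\Gamma$ to $0$, and independently draw $\phi^*$ uniformly from the active tests. The target at level $j$ is $S_j=(\ln T+2)\eta_jT$.

**Algorithm 1: Trio**

Set $j=0$ and $\theta_1=1/T$, choose $y_1=z_1\in\mathcal X$, and start a trial. For $t=1,\dots,T$:

1. If $t$ begins the trial or a block of $\phi^*$, set $\tilde z_t\leftarrow z_t$ and $\tilde C\leftarrow C^{\phi^*}$.
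2. Let $c_t=\tilde C\,\mathbf 1\{\tilde C<1\}$, and output $x_t=y_t+\theta_tc_t(\tilde z_t-y_t)$.
3. Observe $f_t$. Let $a_t=f_t(y_t)-f_t(z_t)$, $\tilde a_t=f_t(y_t)-f_t(\tilde z_t)$ and $g_t=c_t\tilde a_t$.
4. Set $y_{t+1}=\mathrm{Step}_t(y_t,\eta_j)$, $z_{t+1}=\mathrm{Step}_t(z_t,\beta_t)$ and $\tilde z_{t+1}=\mathrm{Step}_t(\tilde z_t,\tilde\beta_t)$.
5. For each active $\phi$ with $\xi_t^\phi=1$, set $C^\phi\leftarrow U_\phi(C^\phi,a_t)$. Set $\tilde C\leftarrow U_{\phi^*}(\tilde C,\tilde a_t)$.
6. Set $\Gamma\leftarrow\Gamma+g_t$ and $\theta_{t+1}=\Pi_{[1/T,1]}[\theta_t(1+\eta_0g_t)]$.
7. If $\Gamma\ge S_j$, the trial *succeeds*: increase $j$ by one and start a new trial. Otherwise, if some $C^\phi\ge1$, the trial *fails*: start a new trial at the same level.

If the level reaches $N$, only the base is run from then on, with $c_t=g_t=0$.

**Theorem 3.** Trio makes at most three evaluations per round. Under Assumptions 1–3, it always satisfies $R(u_1,\dots,u_T)\le\sqrt T(5+P_T')$. If the losses and models are fixed in advance, then with probability at least $1-1/T$, simultaneously for all comparator sequences,
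$$R(u_1,\dots,u_T)=O\Big(\sqrt T+\sqrt{TP_T'}\,\log^4T\Big).$$

The hidden constant is absolute. It is large, and we have not tried to optimize it. Since the regret never exceeds $T$, the bound also holds in expectation.

### 3.5 Extensions

With identity models, Theorem 3 gives $\tilde O(\sqrt{T(1+P_T)})$ dynamic regret for ordinary OCO from three OGD iterates and $O(\log^2T)$ scalars. Coins need not be stored in advance, since each can be drawn when it is first used.

No algorithm with sublinear regret can go much below one evaluation per round. On $[-1/2,1/2]$, let $\Phi_t(x)=\pm x$ with independent uniform signs. Take $u_1=1/2$, $u_{t+1}=\Phi_t(u_t)$ and $f_t(x)=-2u_tx$. Then $P_T'=0$, and $u_t$ minimizes $f_t$. A learner that plays $x_{t+1}$ without having evaluated $\Phi_t$ has expected regret $1/2$ in that round.

## 4 Analysis

We prove the results in the order in which they were stated.

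### 4.1 Proof of Lemma 1

By convexity, and because $\Pi_{\mathcal X}$ and $\Phi_t$ are nonexpansive,
$$\beta_t\big(f_t(z_t)-f_t(u_t)\big)\le\tfrac12\|z_t-u_t\|^2-\tfrac12\|z_{t+1}-\Phi_t(u_t)\|^2+\tfrac12\beta_t^2.$$
By Assumption 2,
$$\tfrac12\|z_{t+1}-u_{t+1}\|^2-\tfrac12\|z_{t+1}-\Phi_t(u_t)\|^2\le\|u_{t+1}-\Phi_t(u_t)\|.$$
Summing over $J$ proves the lemma.

### 4.2 Proof of Theorem 1

Run the algorithm, and answer every evaluation as the identity map would. In round $t$, let $f_t(x)=-\langle e_t,x\rangle$, where $e_t$ is the $t$-th basis vector with its sign chosen so that $f_t(x_t)\ge0$. Put $\sigma_t=e_1+\dots+e_t$ and $\sigma_0=0$. The constant comparator $\sigma_T/(2\sqrt T)$ shows that $\rho\ge1/2$.

For $t<T$, let $V_t$ be the span of all points at which $\Phi_t$ was evaluated during the run, and let $V_T=\{0\}$. Then
$$\sum_{t=1}^T\dim V_t\le mT.\tag{3}$$
Let $E$ be the span of all the $e_t$ and $V_t$. Since $d>(m+1)T$, there is a unit vector $v\perp E$.

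**Models consistent with the run.** Take any $w_1,\dots,w_T\in E$ of norm at most $1/4$, and set
$$u_t=w_t+\sqrt{1/4-\|w_t\|^2}\;v.$$
Then $\|u_t\|=1/2$. For $t<T$, choose an orthogonal map $\Phi_t$ that fixes $V_t$ pointwise and sends $\Pi_{V_t^\perp}u_t$ to a positive multiple of $\Pi_{V_t^\perp}u_{t+1}$. Let $\Phi_T$ be the identity.

The norms of these two components are $\sqrt{1/4-\|\Pi_{V_t}w_t\|^2}$ and $\sqrt{1/4-\|\Pi_{V_t}w_{t+1}\|^2}$. The function $\sqrt{1/4-x^2}$ is $1$-Lipschitz on $[0,1/4]$. Hence $P_T'\le2p(w)$, where
$$p(w)=\sum_{t<T}\|\Pi_{V_t}(w_{t+1}-w_t)\|.$$

These models agree with every answer given, so the algorithm behaves on them exactly as in our run. Its total loss is nonnegative. For $0<\lambda\le\rho\sqrt T$, (1) therefore gives
$$\sum_t\langle e_t,w_t\rangle\le\rho\sqrt{T(1+2p(w))}\le\lambda p(w)+\frac\lambda2+\frac{\rho^2T}{2\lambda}\le\lambda p(w)+\frac{\rho^2T}\lambda.\tag{4}$$

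**Duality.** Let $s$ range over sequences with $s_t\in V_t$, $\|s_t\|\le\lambda$ and $s_0=0$. Then
$$\sum_t\langle e_t,w_t\rangle-\lambda p(w)=\min_s\sum_{t=1}^T\langle e_t+s_{t-1}-s_t,\,w_t\rangle.$$
Both $w$ and $s$ range over compact convex sets, and the sum is affine in each. By (4) and the minimax theorem, some $s$ satisfies
$$\sum_{t=1}^T\|e_t+s_{t-1}-s_t\|\le\frac{4\rho^2T}\lambda.\tag{5}$$
In other words, the path $h_t=\sigma_t-s_t$ starts at $0$ and has length at most $4\rho^2T/\lambda$.

**Separating the scales.** Let $\epsilon=1-m/K$ and $b=\lceil9000\rho^2/\epsilon\rceil$, so that $2250\le b\le10^4\rho^2/\epsilon$. Suppose, for a contradiction, that $b^K\le\rho\sqrt T$. For $l\in[K]$, let $s^l$ and $h^l$ be given by (5) with $\lambda=b^l$.

Fix $i\in[K]$ and put $r=b^{i-1}$. For each $l\ge i$, walk along $h^l$. Record the current point whenever it is farther than $r2^{i-l}$ from the last recorded point, or from $0$ if none has been recorded. Let $W_i$ be the span of all recorded points. Then
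$$\operatorname{dist}(h_t^l,W_i)\le r2^{i-l}\quad\text{for all }t\text{ and all }l\ge i,\tag{6}$$
and by (5),
$$\dim W_i\le\sum_{l\ge i}\frac{4\rho^2T\,2^{l-i}}{b^lr}\le\frac{8\rho^2T}{br^2}.$$

Call a round $t$ *bad for $i$* if $\operatorname{dist}(\sigma_t,W_i)\le8r$, and *good for $i$* otherwise. Let $t_0=0$, and let $t_1<\dots<t_q$ be every $(512r^2)$-th bad round.

The vectors $\sigma_{t_k}-\sigma_{t_{k-1}}$ are orthogonal, have squared norm at least $512r^2$, and lie within $16r$ of $W_i$. After normalization, each has squared projection at least $1/2$ onto $W_i$. Hence $q\le2\dim W_i$. Using $r\le\rho\sqrt T/b$, the number of bad rounds is at most
$$512r^2(2\dim W_i+1)\le\frac{8193\rho^2T}b<\epsilon T.\tag{7}$$

**Linear independence.** Fix $t$. For each $i$ for which $t$ is good, let
$$\zeta_i=\frac{\Pi_{W_i^\perp}\sigma_t}{\|\Pi_{W_i^\perp}\sigma_t\|^2}.$$
Then $\langle\sigma_t,\zeta_i\rangle=1$, $\zeta_i\perp W_i$ and $\|\zeta_i\|\le1/(8b^{i-1})$. From (6) and $\|s_t^l\|\le b^l$,
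$$|\langle s_t^l,\zeta_i\rangle-1|\le\frac{2^{i-l}}8\quad(l\ge i),\qquad|\langle s_t^l,\zeta_i\rangle|\le\frac{b^{l-i+1}}8\quad(l<i).$$

Consider the matrix $(\langle s_t^l,\zeta_i\rangle)_{i,l}$, with both indices restricted to the values for which $t$ is good. It is the upper triangular matrix of ones plus an error whose absolute row sums are below $1/2$. The inverse of the triangular matrix has absolute row sums at most $2$, so our matrix is invertible.

Thus $\dim V_t$ is at least the number of $i$ for which $t$ is good. By (7), $\sum_t\dim V_t>K(1-\epsilon)T=mT$, which contradicts (3).

We conclude that $(10^4\rho^2/\epsilon)^K>\rho\sqrt T$, that is,
$$\rho>(10^{-4}\epsilon)^{K/(2K-1)}\,T^{1/(4K-2)}.$$
The theorem follows from $K/(2K-1)=\frac12+\frac1{4K-2}\le\frac23$ and $\epsilon^{1/(4K-2)}\ge K^{-1/(4K-2)}\ge\frac12$.

### 4.3 Proof of Theorem 2

Let $s=\sqrt{1+P_T'}$. If $s\ge r^{2m}$, the regret is at most $T\le r^{2m+1}\sqrt T\le rs\sqrt T$.

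Otherwise, choose $i\in[m]$ with $r^{2i-2}\le s<r^{2i}$. By Lemma 1, expert $i$ has regret at most
$$\sqrt T\Big(\frac{s^2}{r^{2i-1}}+\frac{r^{2i-1}}2\Big)\le\frac32rs\sqrt T.$$

For losses with range of width $1$, the regret of Ader's meta-algorithm to expert $i$ is at most $\sqrt{T/8}\,(1+2\ln(i+1))$ [Zhang et al., 2018, Section 4.3]. This is at most $rs\sqrt T$, because $i\le2^{i-1}\le s$ and $r\ge\sqrt2$. The overhead is therefore at most $5r/2\le4T^{1/(4m+2)}$.

### 4.4 Proof of Theorem 3

Fix a comparator sequence. Let $\nu_t=f_t(y_t)-f_t(u_t)$, $\nu(J)=\sum_{t\in J}\nu_t$ and $\Lambda=F(\ln T+1)$.

We use three lemmas. The first says that the learner keeps most of the replica's gains and is protected from its losses.

**Lemma 2.** For every interval $J$,
$$\sum_{t\in J}\big(f_t(y_t)-f_t(x_t)\big)\ge\max\Big\{-2\sqrt T,\ \sum_{t\in J}g_t-(\ln T+1)\sqrt T\Big\}.$$

The second limits the number of trials at each level.

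**Lemma 3.** Conditionally on the history before a trial, the trial fails with probability at most $1-1/(2F)$.

The third says that a trial ends before the base accumulates much regret.

**Lemma 4.** Let $k<N$ and $M=416\Lambda/p_k$. For a trial at a level $j\le k$, occupying the interval $I^*$, there is a positive integer $Y$, determined by the end of the trial, such that
$$\eta_k\nu(I^*)\le32P(I^*)+(M+1)Y.$$
Conditionally on the history before the trial, $\Pr(Y>r)\le(1-1/800)^r$ for all integers $r\ge0$.

**The bound that always holds.** Let $L_j$ be the interval of rounds spent at level $j$, and let $\bar j$ be the final level. If $\bar j\ge1$, apply Lemma 2 to the last successful trial, and to the rounds before and after it. This gives
$$\sum_{t=1}^T\big(f_t(y_t)-f_t(x_t)\big)\ge S_{\bar j-1}-(\ln T+1)\sqrt T-4\sqrt T\ge\frac{\eta_{\bar j}T}2-4\sqrt T.$$
If $\bar j=0$, the last bound follows from Lemma 2 with $J=[T]$.

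By Lemma 1, $\nu(L_j)\le(\frac12+P(L_j))/\eta_j+\eta_j|L_j|/2$. The terms $\eta_j|L_j|/2$ sum to at most $\eta_{\bar j}T/2$. Hence, for every $k$,
$$R\le4\sqrt T+\frac{1+\sum_{j\ge k}P(L_j)}{\eta_k}+\sum_{j<k}\nu(L_j).\tag{8}$$
Taking $k=0$ gives $R\le\sqrt T(5+P_T')$. This also proves the second claim when $P_T'\le N^8$.

**The high-probability bound.** Suppose $P_T'>N^8$, and choose $k\ge0$ with $2^k\le\sqrt{P_T'}/N^4<2^{k+1}$. Since $P_T'<T$, we have $k<N$.

We use a standard fact. Let $1/q$ be an integer, and let $Y_1,\dots,Y_n$ be nonnegative integer random variables with $\Pr(Y_i>r\mid Y_1,\dots,Y_{i-1})\le(1-q)^r$ for all integers $r\ge0$. By stochastic domination and the Chernoff bound,
$$\Pr\Big(\sum_iY_i>8n/q\Big)\le\Pr\big(\mathrm{Bin}(8n/q,q)<n\big)\le e^{-3n}.$$

Apply this first to the numbers of trials at levels $0,\dots,N-1$. By Lemma 3, there are at most $16NF$ such trials, except with probability $e^{-3N}$.

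Apply it next to the variables $Y$ of Lemma 4 for the first $16NF$ trials, taking $Y=0$ for trials that do not occur or have level at least $k$. Their sum is $O(NF)$, except with probability at most $e^{-3N}$.

The two exceptional probabilities sum to at most $1/T$. Outside these events, Lemma 4 and (8) give
$$R\le4\sqrt T+\frac{1+32P_T'}{\eta_k}+\frac{O(NFM)}{\eta_k}=4\sqrt T+\frac{1+32P_T'}{\eta_k}+O(N^8\eta_kT).$$
By the choice of $k$, this is $O(\sqrt T+N^4\sqrt{TP_T'})$.

Finally, write this bound as $B(P_T')$, and apply it to a comparator sequence that minimizes $\sum_tf_t(u_t)+B(P_T')$. This sequence does not depend on the learner's randomness, and the bound for it implies the bound for every other sequence.

### 4.5 Proof of Lemma 2

By convexity, $f_t(y_t)-f_t(x_t)\ge\theta_tg_t$. We have $\theta_{t+1}\le\theta_t+\eta_0\theta_tg_t+1/T$, and summing gives $\eta_0\sum_J\theta_tg_t\ge-2$.

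Next, let $\Psi(\theta)=\theta-\ln\theta$. The projection in Step 6 moves its argument towards $1$, so it does not increase $\Psi$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Psi(\theta_{t+1})\le\Psi(\theta_t)+\eta_0\theta_tg_t-\eta_0g_t+\eta_0^2.$$
On $[1/T,1]$ we have $1\le\Psi\le1+\ln T$. Summing gives $\eta_0\sum_J(g_t-\theta_tg_t)\le\ln T+1$.

### 4.6 Proof of Lemma 3

In this proof and the next, we condition on the history before the trial, and let $j<N$ be its level. We *extend* the trial to round $T$ by deleting Step 7. The extended process agrees with the real one until the trial ends. In the extended process, $y_t$ is deterministic, while $z_t$ and the scores $C^\phi$ depend only on the coins. All tests below are active tests.

Let $\tau$ be the first round with an alarm, if there is one. Let $\Gamma_t^\phi$ be the value that $\Gamma$ would have after round $t$ if $\phi^*=\phi$. This too depends only on the coins. Let $\mathcal E_\phi$ be the event that $\phi$ raises an alarm in round $\tau$ and $\Gamma_t^\phi<S_j$ for all $t\le\tau$.

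Fix $\phi$, take $\phi^*=\phi$, and number the blocks of $\phi$ from the start of the trial. Let $\Delta_w\le2$ be the change of $\tilde C$ over block $w$, measured after the reset in Step 1. It does not depend on $\xi_w$.

If $\xi_w=1$, the replica coincides with the probe throughout the block. If $\xi_w=0$, the score $C^\phi$ does not move. In both cases, $C^\phi$ changes by $\xi_w\Delta_w$.

Let $W$ be the first block with $\sum_{w\le W}\Delta_w\ge\eta_\phi S_j+1$, or the last block if there is none. The event $\{W\ge w\}$ does not depend on $\xi_w$. Therefore
$$\mathbb E\big[C^\phi\text{ after block }W\big]=p_\phi\,\mathbb E\sum_{w\le W}\Delta_w\le p_\phi(\eta_\phi S_j+3).$$

In each round, Step 5 changes $\tilde C$ by at most $\eta_\phi g_t+1/T$. So the sum of the $\Delta_w$ up to a block ending in round $t$ is at most $\eta_\phi\Gamma_t^\phi+1$. On $\mathcal E_\phi$, block $W$ therefore cannot end before $\tau$, and $C^\phi\ge1$ after it. Markov's inequality gives $\Pr(\mathcal E_\phi)\le p_\phi(\eta_\phi S_j+3)$.

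There are at most $2N+1$ tests for each $l$. By (2),
$$\sum_\phi\Pr(\mathcal E_\phi)\le\frac{\ln T+2}{64F}\sum_\phi\frac{\eta_j}{\eta_\phi}+\frac3{64}\le\frac{(N\ln4+2)(4N+2)}{64N(N+2)}+\frac3{64}<\frac12.$$

Suppose no $\mathcal E_\phi$ occurs. Then either there is no alarm, or some test $\phi$ has $\Gamma_t^\phi\ge S_j$ for some $t\le\tau$. In the first case the trial does not fail. In the second, it succeeds if $\phi^*=\phi$, which has probability at least $1/F$ given the coins. This proves the lemma.

### 4.7 Proof of Lemma 4

In the extended trial, the numbers $\nu_t\in[-1,1]$ are deterministic. Note that $\Lambda\ge2F\ge6$, and put $H=32\Lambda$, so that $M=13H/p_k$. We need the following inequality.

**Lemma 5** [Feige, 2006, Theorem 1]. Let $X$ be a finite sum of independent nonnegative random variables, each with mean at most $1$. For every $\delta>0$,
$$\Pr(X<\mathbb EX+\delta)\ge\min\Big\{\frac\delta{1+\delta},\frac1{13}\Big\}.$$

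**Witnesses.** Call an interval $J$ a *witness* if
$$\sum_{t\in J}\beta_t\nu_t>\Lambda+P(J)+\frac32\sum_{t\in J}\beta_t^2.\tag{9}$$
We show that a witness forces an alarm by its last round.

Suppose there is no alarm by then. Fix $\phi$, and let $t_1<t_2<\cdots$ be the rounds of $J$ with $\xi_t^\phi=1$. If there are any, then
$$1>C^\phi\ge\frac1T\prod_{i\ge2}(1+\eta_\phi a_{t_i}).$$
Taking logarithms and using $\eta_\phi a_{t_1}\le1/2$,
$$\sum_{t\in J}\eta_\phi\xi_t^\phi a_t\le\ln T+\frac12+\sum_{t\in J}\eta_\phi^2\xi_t^\phi.$$
Sum this over $\phi$, using $\sum_\phi\eta_\phi^2\xi_t^\phi\le\beta_t^2$. Then add Lemma 1 for the probe, in which $f_t(z_t)-f_t(u_t)=\nu_t-a_t$. The result contradicts (9).

The main step is the following claim.

> **Claim.** Let $I$ be an interval with $\eta_k\nu(I)-32P(I)\ge M$. Call a block *outer* if it meets $I$ but is not contained in $I$. For any values of the outer coins, $I$ contains a witness with conditional probability at least $1/800$.

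**Opportunities.** Call an interval $B$ an *$l$-opportunity* if $P(B)\le\Lambda$ and $\eta_l\nu(B)\ge H$. Let $o_l(J)$ be the largest number of disjoint $l$-opportunities in $J$. For $\phi=(l,n)$, write $o_\phi=o_l$.

If $P(J)\le\Lambda$, cut $J$ each time the sum of $\eta_l\nu_t$ since the previous cut reaches $H$. Each complete piece is an opportunity with sum at most $2H$, so
$$\eta_l\nu(J)\le H+2H\,o_l(J).\tag{10}$$

The interval $I$ can be cut greedily into at most $1+P(I)/\Lambda$ intervals $J$ with $P(J)\le\Lambda$. Summing (10) over them gives $\eta_k\nu(I)\le H+32P(I)+2Ho_k(I)$. Hence $p_ko_k(I)\ge6$.

Now choose $l\in\{j,\dots,N-1\}$ to maximize $p_lo_l(I)$, and put $q=o_l(I)$. Then $p_lq\ge6$, and $F\le q/64$ by (2). Take $q$ disjoint $l$-opportunities in $I$, and discard each $B$ with one of the following properties.

- (a) Its length exceeds $\eta_l^{-2}$. At most $\eta_l^2T=1/(64Fp_l)\le q/64$ are discarded.
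- (b) It has $\sum_\phi p_\phi o_\phi(B)>1/16$. By the choice of $l$, these sums total at most $Fp_lq\le q/64$. So at most $16q/64$ are discarded.
- (c) Some outer block meets $B$ without containing it. There are at most $2F$ outer blocks, and each has at most one boundary inside $I$. So at most $2F$ are discarded.
- (d) It has $\sum_{t\in B}(\beta_t^0)^2>\Lambda$, where $\beta_t^0$ is the contribution of the outer blocks to $\beta_t$. Every block $w$ of a test $\phi$ has $\eta_\phi^2|w|\le1$, so Cauchy–Schwarz gives $\sum_{t\in I}(\beta_t^0)^2\le2F^2\le F\Lambda$. So at most $F$ are discarded.

For each remaining $B$, let $n$ be the power of two with $n/2<|B|\le n$. By (a), $(l,n)$ is a test. Since $B$ meets at most two of its blocks, one of them, $w_B$, satisfies
$$\eta_l\,\nu(B\cap w_B)\ge H/2.$$

A block equals $w_B$ for at most three intervals $B$, because these intervals are disjoint and longer than half the block. Discard the at most $6F$ intervals for which $w_B$ is outer. In total, we have discarded at most $17q/64+9F\le q/2$ intervals. We can therefore keep a family $\mathcal B$ of at least $q/6$ intervals whose blocks $w_B$ are distinct.

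**Interference from other tests.** Fix $B\in\mathcal B$, and let $J=B\cap w_B$. For $t\in J$, write
$$\beta_t=\beta_t^0+\eta_l\xi_{w_B}+\beta_t',$$
where $\beta_t'$ comes from the blocks inside $I$ other than $w_B$. For such a block $w$ of a test $\phi$, let
$$b_w=\eta_\phi\nu(w\cap J),\qquad Z_w=\xi_w\min\{b_w,H\}.$$
The $Z_w$ are independent, and $\sum_J\beta_t'\nu_t\ge\sum_wZ_w$.

By (c), for each test there are two possibilities. Either $J$ lies in a single block that is outer or equals $w_B$, or all blocks of the test that meet $J$ are included in $\beta'$. The test contributes $0$ to $\mathbb E\sum_w\xi_wb_w$ in the first case, and $p_\phi\eta_\phi\nu(J)\ge0$ in the second. By (10) and (b), the truncation lowers this mean by at most $2H\sum_\phi p_\phi o_\phi(B)\le H/8$. Thus
$$\sum_w\mathbb EZ_w\ge-H/8.$$

We also have $Z_w-\mathbb EZ_w\le H$. This is clear if $b_w\ge0$. If $b_w<0$, apply (10) to the at most two intervals that form $J\setminus w$. Since $\nu(J)>0$, this gives $|b_w|\le2H+2Ho_\phi(B)$. By (2) and (b), we get $Z_w-\mathbb EZ_w\le p_\phi|b_w|\le H$.

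Lemma 5 therefore applies to the variables $1-(Z_w-\mathbb EZ_w)/H$. With $\delta=1/8$, it gives
$$\Pr\Big(\sum_{t\in J}\beta_t'\nu_t>-\frac H4\Big)\ge\frac1{13}.$$
Moreover, by (2),
$$\mathbb E\sum_{t\in J}(\beta_t')^2\le T\sum_\phi p_\phi\eta_\phi^2+T\Big(\sum_\phi p_\phi\eta_\phi\Big)^2\le\frac1{64}+\frac1{64^2}\le\frac1{60}.$$

Let $\mathcal G_B$ be the event that $\sum_J\beta_t'\nu_t>-H/4$ and $\sum_J(\beta_t')^2\le1$. It is independent of $\xi_{w_B}$, and $\Pr(\mathcal G_B)\ge1/13-1/60\ge1/20$.

Suppose that $\mathcal G_B$ holds and $\xi_{w_B}=1$. By (c), $\beta_t^0$ is constant on $J$, so $\sum_J\beta_t^0\nu_t\ge0$. Together with (a) and (d), this gives
$$\sum_{t\in J}\beta_t\nu_t>\frac H2-\frac H4=8\Lambda,\qquad\sum_{t\in J}\beta_t^2\le3(\Lambda+2)\le4\Lambda.$$
Since $P(J)\le\Lambda$, the interval $J$ is a witness.

**Proof of the claim.** Let $X=\sum_{B\in\mathcal B}\xi_{w_B}\mathbf 1_{\mathcal G_B}$ and $\mu=p_l|\mathcal B|\ge1$. Then $\mathbb EX\ge\mu/20$. Because the blocks $w_B$ are distinct,
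$$\mathbb EX^2\le\mathbb E\Big(\sum_{B\in\mathcal B}\xi_{w_B}\Big)^2\le\mu+\mu^2\le2\mu^2.$$
Hence $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge1/800$, which proves the claim.

**Conclusion.** Let $\psi(I)=\eta_k\nu(I)-32P(I)$. Cut the extended trial into consecutive pieces, closing each piece as soon as $\psi$ reaches $M$ on it. The pieces are deterministic, and every prefix of a piece has $\psi\le M+1$.

Let $Y$ be the number of pieces that the real trial meets. Since $\psi$ is subadditive under concatenation, $\psi(I^*)\le(M+1)Y$.

If $Y>r$, then the first $r$ pieces are closed and none contains a witness. Condition on the coins of all blocks that lie in no closed piece. The events that the closed pieces contain witnesses are then independent, and by the claim each has probability at least $1/800$. Thus $\Pr(Y>r)\le(1-1/800)^r$.

## 5 Conclusion and Future Work

We studied how many evaluations of a dynamical model are needed to compete with every comparator sequence. A deterministic learner with a fixed number $m$ of evaluations per round has optimal overhead $\Theta(T^{1/(4m+2)})$, and it needs Ader's $\Theta(\log T)$ evaluations to reach constant overhead. Against an oblivious adversary, a randomized learner reaches polylogarithmic overhead with three.

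Several questions remain open. We do not know whether the logarithmic factor in Theorem 3 can be removed with three evaluations, whether one or two evaluations suffice, or whether randomization helps against an adaptive adversary. Our lower bound also uses high dimension. A linear model is determined by $d$ evaluations, but the cost of nonlinear models in fixed dimension is not settled here.
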